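# Root-Free Preconditioning from a Single Cholesky Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Cholesky-quantized Shampoo keeps two objects for each gradient statistic $A$: a triangular factor $C$ and a dense inverse root. We ask whether the factor can do the work of the root. The candidates are the preconditioners $H=C\,\mathrm{diag}(w)\,C^\top$, which are applied by two triangular solves. For every positive definite $A$ and every $\theta\in(0,1)$, we find a random pivot order and random weights such that
$$\mathbb E H=\kappa_\theta A^{\theta},\qquad \mathbb E H^{-1}=\kappa_\theta A^{-\theta},\qquad \kappa_\theta=\frac{\pi(1-\theta)}{\sin\pi\theta}.$$
The constant is optimal for every $\theta$, and it stays optimal if pivoting is replaced by any change of basis described by $o(n^2)$ bits. In particular, the worst-case price of replacing AdaGrad's square root by a pivoted Cholesky factor is exactly $\pi/2$. One random rotation, drawn before the data, attains $\pi/2+o(1)$ as the effective rank grows. This gives an optimizer that computes no matrix root and, for oblivious or covariance-bounded gradients, matches the guarantee of one-sided Shampoo up to a factor $O(\sqrt{\log T})$.

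## 1. Introduction

Full-matrix AdaGrad [3] and Shampoo [2] accumulate a positive definite (PD) statistic $A$ of the gradients and precondition with $A^{-\theta}$, for $\theta=1/2$ and $\theta=1/4$ respectively. Storing these matrices is a major cost of both methods.

Li, Ding, Toh and Zhou [1] reduce this cost by storing a 4-bit Cholesky factor of $A$. Their factor only holds the statistic. To precondition, they rebuild $A$, compute $A^{-1/4}$, and store the result as a second, dense, quantized matrix. Without error feedback, this root takes two thirds of the preconditioner memory. It is also the one stored object whose positive definiteness is not automatic, and [1] assumes diagonal dominance to obtain it.

This suggests a question: **once the Cholesky factor is stored, is the root needed at all?** A fractional power depends on the eigenvectors, which triangular elimination never computes. Indeed, a fixed elimination order can lose a polynomial factor in the dimension. We show that a suitable random order reduces the loss to a constant, and we determine that constant.

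**Contribution.**

- We prove that a reweighted Cholesky factorization gives **unbiased matrix roots**. One random matrix has mean $\kappa_\theta A^\theta$, and its inverse has mean $\kappa_\theta A^{-\theta}$, with no assumption on the spectrum (Theorem 4.1).
- We prove a **matching lower bound** for every exponent (Theorem 5.1). One consequence is a sharp inequality for QR factorization: for some column order, the row norms of the triangular factor sum to at most $\pi/2$ times the nuclear norm.
- We show that a **data-independent rotation**, with weights read off the factor in $O(n^2)$ operations, approaches the optimal constant for $\theta=1/2$ (Theorem 5.2).
- We give **optimization guarantees** for two-sided Shampoo with frozen statistics, and for an online method whose only updated statistic is one triangle (Corollary 5.2 and Theorem 5.3).

## 2. Related Work

**Memory and roots in preconditioned optimization.** The 4-bit methods of [1, 4] store an inverse root next to the compressed statistic. Lin et al. [9] remove the root by changing the exponent. PSGD [10] fits a triangular factor of the preconditioner by an auxiliary iteration, and KrADagrad [11] avoids inversion but still takes roots. One-sided Shampoo [5, 6] has regret of order $D\operatorname{tr}L_T^{1/2}$ over an operator-norm ball of radius $D$. Its recent projection-free relatives [7, 8] use matrix roots or polar factors. We keep the exponent and use only the Cholesky factor of the statistic.

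**Pivoting and volume sampling.** Volume sampling [12, 13] and randomly pivoted Cholesky [17, 18] are mainly studied as low-rank approximation methods. Closest to our work is the identity of Mutný, Dereziński and Krause [14], by which the inverse of a determinantally sampled principal submatrix is unbiased for one resolvent. We combine it with the stochastic domination theorem of Borcea, Brändén and Liggett [15], which extends work of Lyons [16]. All resolvents then come from one factorization, and the classical integral formula for fractional powers applies. Shah and Urschel [19] also draw on determinantal processes, and show that some row order gives polynomial growth in Gaussian elimination. To our knowledge, neither the unbiased roots nor the optimal constants have appeared before.

**Gaussian sketches.** The bounds of Halko, Martinsson and Tropp [20] would give Theorem 5.2 with some absolute constant in place of the sharp leading term. The precise ridge approximations of [21, 22] concern sketch sizes below the stable rank, whereas a full factorization involves every size.

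## 3. Preliminaries

**Notations.** Throughout, $A$ is a real $n\times n$ PD matrix with eigenvalues $a_1,\dots,a_n$, and $A_J$ is its principal submatrix on $J$. We write $\|X\|_B^2=\operatorname{tr}(X^\top BX)$ and $d(\lambda)=\sum_i a_i/(a_i+\lambda)$. For $\theta\in(0,1)$, the beta integral gives
$$\kappa_\theta=\int_0^\infty\frac{s^{1-\theta}}{(1+s)^2}\,ds=\int_0^\infty\frac{s^{\theta-1}}{(1+s)^2}\,ds=\frac{\pi(1-\theta)}{\sin\pi\theta}.\tag{1}$$

### 3.1 Cholesky Factors in a Frame

A *frame* is an orthogonal matrix $U$, and a *pivot order* is a frame that is a permutation matrix. Let $C$ be the lower triangular Cholesky factor of $U^\top AU$. The matrix $Q=A^{1/2}UC^{-\top}$ is orthogonal, and its columns $q_j$ are the Gram–Schmidt vectors of the columns of $A^{1/2}U$. The columns of $UC$ and $UC^{-\top}$ are, respectively,
$$c_j=A^{1/2}q_j,\qquad p_j=A^{-1/2}q_j.\tag{2}$$
If $U_k$ denotes the first $k$ columns of $U$, then
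$$K_k(A):=\sum_{j\le k}p_jp_j^\top=U_k(U_k^\top AU_k)^{-1}U_k^\top,\qquad S_k(A):=\sum_{j>k}c_jc_j^\top=A-AK_k(A)A.$$
We have $x^\top S_k(A)x=\min_y\|x+U_ky\|_A^2$. Hence the Schur complement $S_k$ is homogeneous, monotone and concave in $A$ for the Loewner order.

### 3.2 Two Known Results

**Fact 3.1 (nested volume sampling).** There is a random pivot order $\Pi$ such that, for every $k$, the set of its first $k$ pivots equals a given $k$-set $J$ with probability proportional to $\det A_J$.

The measure proportional to $\det A_J$ is strongly Rayleigh, so its conditioning on $|J|=k$ is stochastically dominated by its conditioning on $|J|=k+1$ [15, Prop. 3.5 and Thm. 4.19]. Strassen's theorem couples consecutive sizes by inclusion, and chaining these couplings gives $\Pi$.

**Fact 3.2 (Gromov–Milman [26]).** There is an absolute $c_0>0$ such that the following holds for $n\ge3$. If $V$ is Haar distributed on $SO(n)$ and $f$ is $\ell$-Lipschitz for the geodesic Frobenius metric, then
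$$\mathbb P(|f(V)-\mathbb Ef(V)|>t)\le 2\exp(-c_0nt^2/\ell^2).$$

## 4. Root-Free Shampoo via Reweighted Cholesky Factors

Section 4.1 defines the preconditioners and shows what fails without randomness. Section 4.2 constructs unbiased roots, and Section 4.3 gives an online algorithm.

### 4.1 Triangular Preconditioners

For a frame $U$ and positive weights $w$, define the *triangular preconditioner*
$$H(A,w)=UC\,\mathrm{diag}(w)\,C^\top U^\top=\sum_jw_jc_jc_j^\top,\qquad H(A,w)^{-1}=\sum_jw_j^{-1}p_jp_j^\top.\tag{3}$$
For a pivot order, it is described by $n^2/2+O(n)$ numbers. A factor together with a dense root takes $3n^2/2+O(n)$.

We measure how well $H$ replaces $A^\theta$ by its *price*
$$\rho_\theta(H;A)=\frac{\sqrt{\operatorname{tr}H\cdot\operatorname{tr}(H^{-1}A^{2\theta})}}{\operatorname{tr}A^\theta}.$$
By Cauchy–Schwarz, $\rho_\theta\ge1$, with equality exactly when $H\propto A^\theta$. For $\theta=1/2$, the price is the factor by which $H$ inflates the tuned AdaGrad bound $\min_\eta\{D^2\operatorname{tr}H/\eta+\eta\operatorname{tr}(H^{-1}A)\}$. A second use of Cauchy–Schwarz, with (2) and (3), gives
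$$\min_w\rho_\theta(H(A,w);A)=\frac1{\operatorname{tr}A^\theta}\sum_j\sqrt{(q_j^\top Aq_j)(q_j^\top A^{2\theta-1}q_j)}.\tag{4}$$
For $\theta=1/2$ this equals $\sum_j\|c_j\|/\operatorname{tr}A^{1/2}$.

**Proposition 4.1.** Let $n\ge2$.

**a)** For the fixed order $U=I$, we have $\sup_A\min_w\rho_{1/2}=\sqrt n$.

**b)** Let $A=I+\mathbf 1\mathbf 1^\top$. If some pivot order and weights give $H\preceq\gamma_1A^\theta$ and $H^{-1}\preceq\gamma_2A^{-\theta}$, then $\gamma_1\gamma_2\ge\frac3{16}n^{1-\theta}$.

So the order matters, and no single order gives a dimension-free spectral approximation of the root. On the other hand, (3) does not amplify the spectral error caused by quantization.

**Proposition 4.2.** Let $\hat C$ be any lower triangular matrix with positive diagonal. Put $\hat A=U\hat C\hat C^\top U^\top$ and $\hat H=H(\hat A,w)$. Then $\hat H\succ0$. If $w$ is nondecreasing and $\gamma^{-1}A\preceq\hat A\preceq\gamma A$, then $\gamma^{-1}H\preceq\hat H\preceq\gamma H$.

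Both weight rules below are nondecreasing. The two propositions are proved in Appendix A.

### 4.2 Unbiased Roots

Let $\xi_1,\dots,\xi_n$ be independent with $\mathbb P(\xi_i>s)=1/(1+s)$ for $s\ge0$. Let $\lambda_1\ge\dots\ge\lambda_n$ be the numbers $a_i\xi_i$ in decreasing order. Independently, draw the pivot order $\Pi$ of Fact 3.1.

**Theorem 4.1.** In the frame $\Pi$, for every $\lambda>0$,
$$\mathbb E\sum_{j:\lambda_j>\lambda}q_jq_j^\top=A(A+\lambda I)^{-1}.\tag{5}$$
For every $\theta\in(0,1)$, the triangular preconditioner with weights $w_j=\lambda_j^{\theta-1}$ satisfies
$$\mathbb EH=\kappa_\theta A^\theta,\qquad\mathbb EH^{-1}=\kappa_\theta A^{-\theta}.$$

The proof is in Appendix A. The same factor serves every exponent, since only the $n$ weights depend on $\theta$.

Now let $H_L$ and $H_R$ be independent draws for Shampoo's statistics $L$ and $R$, with $\theta=1/4$. For every fixed gradient $G$,
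$$\frac{8}{9\pi^2}\,\mathbb E\big[H_L^{-1}GH_R^{-1}\big]=L^{-1/4}GR^{-1/4}.$$
Thus four triangular solves give the exact Shampoo direction in expectation.

### 4.3 Explicit Weights and an Online Algorithm

The construction above depends on $A$ and on its eigenvalues. For $\theta=1/2$ we give a rule that uses only column norms. Put $\alpha_j=(j-\frac12)^{-1/2}$ and
$$\tau_k(A)=\operatorname{tr}S_k(A)=\sum_{j>k}\|c_j\|^2,\qquad w_i(A)=\sum_{j\le i}\frac{\alpha_j}{\sqrt{\tau_{j-1}(A)}},\qquad\Psi(A)=\sum_{j=1}^n\alpha_j\sqrt{\tau_{j-1}(A)}.\tag{6}$$

Algorithm 1 uses these weights for a parameter $X\in\mathbb R^{n\times m}$. The statistic $L_t=\epsilon I+\sum_{s\le t}G_sG_s^\top$ is held only through its factor, and each step costs $O(n^2m)$ operations.

> **Algorithm 1: One-sided Shampoo from one Cholesky factor**
>
> **Input:** frame $U$, step size $\eta$, constant $\epsilon>0$. Set $X_1=0$, $C=\sqrt\epsilon I$ and $w=w(\epsilon I)$.
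>
> For $t=1,\dots,T$:
> 1. Receive a gradient $G_t$ at $X_t$.
> 2. Set $Y=UC\,\mathrm{diag}(w)\,C^\top U^\top X_t-\eta G_t$.
> 3. Update $C$ by one rank-one Cholesky update for each column of $U^\top G_t$.
> 4. Set $X_{t+1}=UC^{-\top}\mathrm{diag}(w)^{-1}C^{-1}U^\top Y$.
> 5. Recompute $w$ from $C$ by (6).

Steps 2 and 4 shrink the iterate as the statistic grows. This device comes from stabilized and centered mirror descent [23, 24], and it removes the need for projections.

## 5. Theoretical Analysis

### 5.1 The Exact Price of a Triangular Preconditioner

**Theorem 5.1.** Fix $\theta\in(0,1)$.

**a)** Every PD matrix has a pivot order and weights with $\rho_\theta\le\kappa_\theta$.

**b)** For every $\delta>0$ there are $\nu>0$ and $n_0$ with the following property. For $n\ge n_0$ and any set $\mathcal U$ of at most $e^{\nu n^2}$ frames, some $n\times n$ PD matrix has $\rho_\theta\ge\kappa_\theta-\delta$ for all frames in $\mathcal U$ and all weights.

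**c)** Suppose every PD matrix admits a random pivot order and random weights with $\mathbb EH\preceq\gamma_1A^\theta$ and $\mathbb EH^{-1}\preceq\gamma_2A^{-\theta}$. Then $\gamma_1\gamma_2\ge\kappa_\theta^2$.

The proof is in Appendix B. Since $n!=e^{o(n^2)}$, parts a) and b) give
$$\sup_{n,A}\ \min_{\Pi,w}\ \rho_\theta=\frac{\pi(1-\theta)}{\sin\pi\theta}.$$
Part c) says that Theorem 4.1 is optimal. Part b) says that any fixed improvement requires $\Omega(n^2)$ bits to describe the frame, which is the order of memory taken by a quantized dense root.

**Corollary 5.1.** Every real matrix $X$ of full column rank has a column order $X\Pi=QR$ such that
$$\|X\|_*\le\sum_j\|\mathrm{row}_j(R)\|\le\frac\pi2\|X\|_*,$$
where $\|\cdot\|_*$ is the nuclear norm. The constant $\pi/2$ cannot be lowered.

This is (4) and Theorem 5.1 for $A=X^\top X$ and $\theta=1/2$.

The frame need not depend on the data. Define the effective rank $r(A)=(\operatorname{tr}A^{1/2})^2/\operatorname{tr}A\in[1,n]$.

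**Theorem 5.2.** In every frame, $H=H(A,w(A))$ satisfies $\operatorname{tr}H=\Psi(A)$ and $\operatorname{tr}(H^{-1}A)\le\Psi(A)$. If the frame is Haar distributed, then
$$\mathbb E\rho_{1/2}(H;A)\le\frac{\mathbb E\Psi(A)}{\operatorname{tr}A^{1/2}}\le\frac\pi2+\frac{6.5}{r(A)^{1/4}}<8.1.$$

The proof is in Appendix C. The matrices constructed for Theorem 5.1b) have effective rank proportional to $n$, and the same computation shows that the leading term $\pi/2$ is optimal here.

### 5.2 Convex Training Loss

We first treat two-sided Shampoo with frozen statistics, as between two refreshes of the roots in [1]. Write the parameter as a vector $x$. Run $x_{t+1}=x_t-\eta\mathbf H^{-1}g_t$ from a fixed $x_1$, and let $\bar x$ be the mean of $x_1,\dots,x_T$.

**Assumption 5.1.** **a)** The loss $f$ is convex with a minimizer $x^*$. **b)** Given $\mathbf H$ and the past, $g_t$ has mean in $\partial f(x_t)$ and second-moment matrix at most a fixed $\Sigma$.

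Expanding $\|x_{t+1}-x^*\|_{\mathbf H}^2$ and summing over $t$ gives the standard bound
$$\mathbb E[f(\bar x)\mid\mathbf H]-f(x^*)\le\mathcal B(\mathbf H):=\frac{\|x_1-x^*\|_{\mathbf H}^2}{2\eta T}+\frac\eta2\operatorname{tr}(\mathbf H^{-1}\Sigma).$$
This bound is linear in the pair $(\mathbf H,\mathbf H^{-1})$, so Theorem 4.1 and independence give the following.

**Corollary 5.2.** Suppose Assumption 5.1 holds. Draw $H_L$ and $H_R$ once, independently, and use $\mathbf H=H_R\otimes H_L$. Then
$$\mathbb Ef(\bar x)-f(x^*)\le\kappa_\theta^2\,\mathcal B(R^\theta\otimes L^\theta).$$

We now let the statistic change at every step. Define
$$\mathrm{Reg}_T=\sup_{\|X\|_{\rm op}\le D}\ \sum_{t\le T}\langle G_t,X_t-X\rangle.$$

**Theorem 5.3.** Suppose $\|G_t\|_{\rm op}^2\le\epsilon$ for all $t$. Let $\ell=\log_2(1+T)$ and $\eta=D/\sqrt\ell$. For every frame and every gradient sequence, Algorithm 1 satisfies
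$$\mathrm{Reg}_T\le(1+1/\sqrt2)\,D\sqrt\ell\;\Psi(L_T).$$
If $U$ is Haar distributed and $\mathbb E[L_T\mid U]\preceq M$ almost surely for a deterministic $M$, then
$$\mathbb E\,\mathrm{Reg}_T\le14\,D\sqrt\ell\;\operatorname{tr}M^{1/2}.$$

The proof is in Appendix D. For a gradient sequence fixed in advance, take $M=L_T$. For gradients that depend on the iterates and satisfy $\mathbb E[G_tG_t^\top\mid U,\text{past}]\preceq\Sigma$, take $M=\epsilon I+T\Sigma$. The algorithm does not need to know $M$.

With $R_T=\epsilon I+\sum_tG_t^\top G_t$ we have $\|L_T\|_{\rm op}\le\operatorname{tr}R_T$. Hence $\operatorname{tr}L_T^{1/2}\le\operatorname{tr}L_T^{1/4}\operatorname{tr}R_T^{1/4}$, and the right side is the quantity in the original Shampoo bound [2].

## 6. Conclusion

After random pivoting and diagonal reweighting, a Cholesky factor reproduces each power $A^{\pm\theta}$ in expectation. The price is exactly $\pi(1-\theta)/\sin\pi\theta$, whatever the dimension and condition number. For the square root, one data-independent rotation approaches this price and supports online updates.

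**Limitations.** (a) We give no polynomial-time sampler for the pivot order of Theorem 4.1, and its weights use eigenvalues. That theorem concerns what must be stored and applied. (b) The efficient method is one-sided, loses $\sqrt{\log T}$, and needs a fixed rotation, although layers of equal size can share it. (c) We do not bound the Euclidean variance of a step. (d) We do not prove that 4 bits meet the spectral hypothesis of Proposition 4.2, and we report no experiments.

## A. Proofs for Section 4

**Proof of Proposition 4.1.** a) The upper bound follows from (4) and
$$\sum_j\|c_j\|\le\sqrt{n\operatorname{tr}A}\le\sqrt n\operatorname{tr}A^{1/2}.$$
For the lower bound take $C=\delta I+e_n\mathbf 1^\top$ and $A=CC^\top$. As $\delta\downarrow0$, we have $\sum_j\|c_j\|\to n$, while $\operatorname{tr}A^{1/2}=\|C\|_*\to\sqrt n$.

b) The eigenvalues of $A$ are $n+1$, with eigenvector $\mathbf 1/\sqrt n$, and $1$. For any first pivot, the squared component of $q_1$ along $\mathbf 1/\sqrt n$ is $t=(n+1)/(2n)$. From $w_1c_1c_1^\top\preceq\gamma_1A^\theta$ and $w_1^{-1}p_1p_1^\top\preceq\gamma_2A^{-\theta}$ we obtain
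$$\gamma_1\gamma_2\ge(q_1^\top A^{1-\theta}q_1)(q_1^\top A^{\theta-1}q_1)\ge t(1-t)(n+1)^{1-\theta}\ge\tfrac3{16}n^{1-\theta}.\qquad\square$$

**Proof of Proposition 4.2.** The matrix $\hat C$ is invertible, so $\hat H\succ0$. With $w_0=0$, summation by parts gives $H(A,w)=\sum_j(w_j-w_{j-1})S_{j-1}(A)$. For nondecreasing $w$ this is monotone and homogeneous in $A$. $\square$

**Proof of Theorem 4.1.** Fix $\lambda>0$ and let $N=\#\{j:\lambda_j>\lambda\}$. Then $N$ is a sum of independent Bernoulli variables with means $a_i/(a_i+\lambda)$. The $k$-th elementary symmetric polynomial of the $a_i$ equals $\sum_{|J|=k}\det A_J$, so
$$\mathbb P(N=k)=\frac{\lambda^{-k}\sum_{|J|=k}\det A_J}{\det(I+A/\lambda)}.$$
Since $N$ and $\Pi$ are independent, the first $N$ pivots form the set $J$ with probability $\lambda^{-|J|}\det A_J/\det(I+A/\lambda)$.

Take the gradient in $A$ of the identity $\sum_J\lambda^{-|J|}\det A_J=\det(I+A/\lambda)$. The gradient of $\det A_J$ is $\det A_J$ times $A_J^{-1}$ padded with zeros. The gradient of the right side is $\det(I+A/\lambda)(A+\lambda I)^{-1}$. Therefore $\mathbb EK_N(A)=(A+\lambda I)^{-1}$, which is the identity of [14]. Multiplying on both sides by $A^{1/2}$ gives (5).

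Let $v_i$ be orthonormal eigenvectors of $A$, and fix a vector $x$. By (5), the finite measures
$$\mathbb E\sum_j\langle q_j,x\rangle^2\delta_{\lambda_j}\qquad\text{and}\qquad\mathbb E\sum_i\langle v_i,x\rangle^2\delta_{a_i\xi_i}$$
on $(0,\infty)$ agree on every interval $(\lambda,\infty)$, so they are equal. Integrate $\lambda^s$ against both, for $s=\pm(1-\theta)$. The density of $\xi_i$ at $u$ is $(1+u)^{-2}$, so (1) gives
$$\mathbb E\sum_j\lambda_j^sq_jq_j^\top=\kappa_\theta A^s.$$
By (2) and (3), multiplying the case $s=\theta-1$ on both sides by $A^{1/2}$ gives $\mathbb EH$. Multiplying the case $s=1-\theta$ on both sides by $A^{-1/2}$ gives $\mathbb EH^{-1}$. $\square$

## B. Proof of Theorem 5.1

If $\mathbb EH\preceq\gamma_1A^\theta$ and $\mathbb EH^{-1}\preceq\gamma_2A^{-\theta}$, then Cauchy–Schwarz gives $\mathbb E\rho_\theta\le\sqrt{\gamma_1\gamma_2}$. So a) follows from Theorem 4.1, and c) follows from b) applied to the set of permutations. To prove b), we use a randomly rotated power-law spectrum, for which all frames in $\mathcal U$ behave alike.

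Fix $z>1$. Let $\mu$ be the probability measure on $[1,z]$ with density $a^{-\theta-1}/Z$. Let $\Gamma=\Gamma_n$ be diagonal with entries in $[1,z]$ whose empirical distribution converges to $\mu$. Implied constants may depend on $z$.

Put $h_0(a)=1$, $h_1(a)=a$ and $h_2(a)=a^{2\theta-1}$. For the matrix $\Gamma$ in a frame $V$, and for $l=1,2$, define
$$x_j^{(l)}(V)=q_j^\top h_l(\Gamma)q_j\in[1/z,z],\qquad F(V)=\sum_j\sqrt{x_j^{(1)}x_j^{(2)}}.$$
The Gram–Schmidt vectors for $A=V^\top\Gamma V$ in the frame $U$ are $V^\top$ times those for $\Gamma$ in the frame $VU$. By (4), the best price of $A$ in the frame $U$ is therefore $F(VU)/\operatorname{tr}\Gamma^\theta$.

Let $V$ be Haar on $SO(n)$. All these functions ignore the signs of the columns of the frame. So, for each fixed orthogonal $U$, they have the same law at $VU$ as at $V$.

**Step 1: concentration.** Along a smooth curve of frames, differentiate $\Gamma^{1/2}V=QC^\top$ to get
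$$Q^\top\Gamma^{1/2}\dot VC^{-\top}=Q^\top\dot Q+\dot C^\top C^{-\top}.$$
The first term on the right is skew-symmetric and the second is upper triangular. Comparing strictly lower parts and using $\|C^{-1}\|_{\rm op}\le1$ gives $\|\dot Q\|_F\le\sqrt{2z}\,\|\dot V\|_F$.

Hence each $x_j^{(l)}$ is $O(1)$-Lipschitz. The function $F$ and the partial sums $\sum_{j\le k}x_j^{(l)}$ are $O(\sqrt n)$-Lipschitz, since each summand depends on its own column of $Q$. By Fact 3.2, $\operatorname{Var}x_j^{(l)}=O(1/n)$. Also, $F$ and each partial sum deviate from their means by more than $t$ with probability at most
$$2e^{-c't^2},\qquad c'=c'(z)>0.\tag{7}$$

**Step 2: means of the partial sums.** Let $m_k^{(l)}=\mathbb E\sum_{j\le k}x_j^{(l)}$. Apply (7) with $t=n^{2/3}$ and a union bound over $2n\cdot n!$ events. For large $n$ there is then a fixed $V_*$ such that
$$\Big|\sum_{j\le k}x_j^{(l)}(V_*\Pi)-m_k^{(l)}\Big|\le n^{2/3}\quad\text{for all permutations }\Pi\text{ and all }k,l.$$
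Apply (5) to $A_*=V_*^\top\Gamma V_*$ and take the trace against $h_l(A_*)$. With $N$ as in Appendix A, this gives
$$\big|\mathbb E\,m_N^{(l)}-\operatorname{tr}\big(h_l(\Gamma)\Gamma(\Gamma+\lambda I)^{-1}\big)\big|\le n^{2/3}.$$
Put $t(\lambda)=\int\frac a{a+\lambda}\,d\mu$. The variable $N$ has mean $nt(\lambda)+o(n)$ and variance at most $n/4$. Since $|m_k^{(l)}-m_{k-1}^{(l)}|\le z$, we conclude that
$$\frac1n\,m^{(l)}_{\lfloor nt(\lambda)\rfloor}\longrightarrow\Phi_l(t(\lambda)):=\int\frac{h_l(a)\,a}{a+\lambda}\,d\mu.\tag{8}$$
The map $t$ is a decreasing bijection from $(0,\infty)$ onto $(0,1)$. With $I_l(\lambda)=\int h_l(a)\,a\,(a+\lambda)^{-2}d\mu$, we have $t'=-I_0$ and $\Phi_l'(t(\lambda))=I_l/I_0$.

**Step 3: individual terms.** Fix $\zeta\in(0,1)$ and consider $j\le(1-\zeta)n$. Constants may now also depend on $\zeta$. The nested column spans of $V$ have the same law as those of independent standard Gaussian vectors $g_1,g_2,\dots$. With $P=I-\sum_{i<j}q_iq_i^\top$, we may therefore write
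$$x_j^{(l)}=\frac{Y_j}{Y_j'},\qquad Y_j=g_j^\top\Gamma^{1/2}Ph_l(\Gamma)P\Gamma^{1/2}g_j,\qquad Y_j'=g_j^\top\Gamma^{1/2}P\Gamma^{1/2}g_j.$$
Given $P$, these forms have variances $O(n)$ and means $y_j=\operatorname{tr}(Ph_l(\Gamma)P\Gamma)$ and $y_j'=\operatorname{tr}(P\Gamma)\ge\zeta n$. The identity
$$x_j^{(l)}-\frac{y_j}{y_j'}=\frac{(Y_j-y_j)-x_j^{(l)}(Y_j'-y_j')}{y_j'}$$
shows that $\mathbb Ex_j^{(l)}=\mathbb E[y_j/y_j']+O(n^{-1/2})$.

Passing from $j$ to $j+1$ changes $P$ by a rank-one projection. So $y_j$ and $y_j'$ change by $O(1)$, and their ratio changes by $O(1/n)$. The linear interpolants of $j/n\mapsto\mathbb E[y_j/y_j']$ are thus uniformly bounded and uniformly Lipschitz. By (8), their primitives converge to $\Phi_l$. By Arzelà–Ascoli, the interpolants converge uniformly to $\Phi_l'$ on $(0,1-\zeta]$.

With the variance bound from Step 1, this gives
$$\max_{j\le(1-\zeta)n}\mathbb E\big|x_j^{(l)}-\Phi_l'(j/n)\big|\to0.$$
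Drop the remaining terms of $F$, which are positive, and let $\zeta\downarrow0$. We obtain
$$\liminf_n\frac{\mathbb EF}n\ge\int_0^1\sqrt{\Phi_1'\Phi_2'}\,dt=\int_0^\infty\sqrt{I_1I_2}\,d\lambda.\tag{9}$$

**Step 4: the constant.** For $u>1$ let
$$\kappa^{(u)}=\int_{1/u}^u\frac{s^{1-\theta}}{(1+s)^2}\,ds=\int_{1/u}^u\frac{s^{\theta-1}}{(1+s)^2}\,ds,$$
where the two integrals agree by the substitution $s\mapsto1/s$. Take $z>u^2$. For $u\le\lambda\le z/u$, the substitution $a=\lambda s$ gives
$$I_1(\lambda)\ge\kappa^{(u)}\lambda^{-\theta}/Z,\qquad I_2(\lambda)\ge\kappa^{(u)}\lambda^{\theta-2}/Z.$$
Also $\operatorname{tr}\Gamma^\theta/n\to(\log z)/Z$. By (9),
$$\liminf_n\frac{\mathbb EF}{\operatorname{tr}\Gamma^\theta}\ge\kappa^{(u)}\Big(1-\frac{2\log u}{\log z}\Big).$$
Choose $u$ and then $z$ so that the right side exceeds $\kappa_\theta-\delta/2$.

Finally, apply (7) with $t=\delta n/2$, and set $\nu=c'\delta^2/8$. For large $n$, a union bound over $\mathcal U$ gives a $V$ with $F(VU)\ge\mathbb EF-\delta n/2$ for all $U\in\mathcal U$. Since $\operatorname{tr}\Gamma^\theta\ge n$, the matrix $A=V^\top\Gamma V$ proves b). $\square$

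## C. Proof of Theorem 5.2

**Deterministic part.** By (6),
$$H(A,w(A))=\sum_j\frac{\alpha_j}{\sqrt{\tau_{j-1}}}\,S_{j-1}(A),\tag{10}$$
so $\operatorname{tr}H=\Psi$. The second bound is an inequality of Hardy–Copson type [27]. Cauchy–Schwarz gives $1/w_i\le i^{-2}\sum_{j\le i}\sqrt{\tau_{j-1}}/\alpha_j$. Since $\sum_{i\ge j}i^{-2}\le(j-\frac12)^{-1}=\alpha_j^2$, we get
$$\operatorname{tr}(H^{-1}A)=\sum_i\frac1{w_i}\le\Psi.\tag{11}$$

**A recursion for the residuals.** Let $U$ be Haar and put $T_k=\mathbb E\tau_k$. We claim that
$$T_k\le y\,d(y),\qquad y=\frac{T_{k-1}}{k-2},\qquad3\le k\le n-1.\tag{12}$$
We use a standard leave-one-out argument. By invariance, take $A$ diagonal and replace $U_k$ by an $n\times k$ standard Gaussian matrix $\Omega$ with rows $\omega_i^\top$. Put $B=\Omega^\top A\Omega$ and $B_i=B-a_i\omega_i\omega_i^\top$, which is almost surely invertible. By Sherman–Morrison,
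$$(S_k)_{ii}=\frac{a_iY_i}{a_i+Y_i},\qquad Y_i=\frac1{\omega_i^\top B_i^{-1}\omega_i}.$$
The matrix $B_i$ is independent of $\omega_i$, and its law is invariant under orthogonal conjugation. Since $\mathbb E\|\omega_i\|^{-2}=1/(k-2)$ and $B_i\preceq B$,
$$\mathbb EY_i=\frac1{k-2}\,\mathbb E\frac1{(B_i^{-1})_{kk}}\le\frac1{k-2}\,\mathbb E\frac1{(B^{-1})_{kk}}=\frac{T_{k-1}}{k-2}.$$
The last step uses $1/(B^{-1})_{kk}=g^\top S_{k-1}g$, where the last column $g$ of $\Omega$ is independent of $S_{k-1}$. The function $Y\mapsto a_iY/(a_i+Y)$ is increasing and concave. Jensen's inequality and summation over $i$ prove (12).

**Solving the recursion.** Put $\sigma=\sqrt{\operatorname{tr}A}$ and $b_m=T_{m+1}/m$ for $1\le m\le n-2$. The sequence $b_m$ is nonincreasing and at most $\sigma^2$. By (12), $mb_m\le b_{m-1}d(b_{m-1})$ for $m\ge2$.

Let $N(\lambda)=\#\{m:b_m>\lambda\}$, which vanishes for $\lambda\ge\sigma^2$. Fix $\lambda<\sigma^2$, and abbreviate $N=N(\lambda)$ and $d=d(\lambda)$. Then $d\ge\sigma^2/(\sigma^2+\lambda)>1/2$. For $2\le m\le N$ we have $b_m/b_{m-1}\le\min\{1,d/m\}$. Multiply these inequalities and use $\log_+(1/d)\le\log2$. When $N>d$, this gives
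$$\log\frac{2\sigma^2}\lambda\ge\sum_{m=1}^N\log_+\frac md\ge\int_d^N\log\frac xd\,dx\ge\int_d^N2\Big(1-\sqrt{\frac dx}\Big)dx=2(\sqrt N-\sqrt d)^2.$$
So in all cases,
$$\sqrt{N(\lambda)}\le\sqrt{d(\lambda)}+\mathbf 1_{\lambda<\sigma^2}\sqrt{\tfrac12\log(2\sigma^2/\lambda)}.$$

We have $\sum_m\sqrt{b_m}=\int_0^\infty N(v^2)\,dv$ and $\int_0^\infty d(v^2)\,dv=\frac\pi2\operatorname{tr}A^{1/2}$. Minkowski's inequality in $L^2(dv)$ therefore gives
$$\sum_m\sqrt{b_m}\le\Big(\sqrt{\tfrac\pi2\operatorname{tr}A^{1/2}}+\sqrt{(1+\tfrac12\log2)\,\sigma}\Big)^2.$$
For $j\ge3$, Jensen's inequality gives $\alpha_j\mathbb E\sqrt{\tau_{j-1}}\le\sqrt{b_{j-2}}$. The terms $j=1,2$ of $\Psi$ contribute at most $(\alpha_1+\alpha_2)\sigma\le2.231\,\sigma$. Hence
$$\mathbb E\Psi\le\tfrac\pi2\operatorname{tr}A^{1/2}+2.91\sqrt{\sigma\operatorname{tr}A^{1/2}}+3.58\,\sigma.$$
Divide by $\operatorname{tr}A^{1/2}$ and use $\sigma/\operatorname{tr}A^{1/2}=r(A)^{-1/2}\le r(A)^{-1/4}$. $\square$

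## D. Proof of Theorem 5.3

Let $H_t=H(L_t,w(L_t))$, $\tilde H_t=H(L_t,w(L_{t-1}))$ and $\Delta_t=\tilde H_t-H_{t-1}$. The gradient bound gives $L_{t-1}\preceq L_t\preceq2L_{t-1}$, and the same relations hold for each $S_k$ and $\tau_k$.

If $\tau\le\tau'\le2\tau$, then $(\tau'-\tau)/\sqrt\tau\le(1+\sqrt2)(\sqrt{\tau'}-\sqrt\tau)$. Expanding $H_t$ and $\tilde H_t$ as in (10) therefore gives
$$\Delta_t\succeq0,\qquad H_t\preceq\tilde H_t,\qquad\operatorname{tr}\Delta_t\le(1+\sqrt2)\big(\Psi(L_t)-\Psi(L_{t-1})\big).\tag{13}$$

**The mirror descent inequality.** The iterate $X_{t+1}$ minimizes
$$\phi_t(X)=\eta\langle G_t,X-X_t\rangle+\tfrac12\|X-X_t\|_{H_{t-1}}^2+\tfrac12\|X\|_{\Delta_t}^2.$$
Thus $\phi_t(X)=\min\phi_t+\frac12\|X-X_{t+1}\|^2_{\tilde H_t}$. Also $\min\phi_t\ge-\frac{\eta^2}2\|G_t\|^2_{H_{t-1}^{-1}}$, because $\Delta_t\succeq0$. Using $H_t\preceq\tilde H_t$, we get
$$2\eta\langle G_t,X_t-X\rangle\le\|X-X_t\|^2_{H_{t-1}}-\|X-X_{t+1}\|^2_{H_t}+\|X\|^2_{\Delta_t}+\eta^2\|G_t\|^2_{H_{t-1}^{-1}}.$$
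If $\|X\|_{\rm op}\le D$ and $B\succeq0$, then $\|X\|_B^2\le D^2\operatorname{tr}B$. Sum over $t$, using $X_1=0$, $\operatorname{tr}H_0=\Psi(L_0)$ and (13):
$$\mathrm{Reg}_T\le\frac{(1+\sqrt2)D^2}{2\eta}\Psi(L_T)+\frac\eta2\sum_t\|G_t\|^2_{H_{t-1}^{-1}}.\tag{14}$$

**The gradient term.** Put $s_k=1/w_k(L_T)$ and $s_{n+1}=0$. The sequence $s_k$ is nonincreasing, and $s_k\ge1/w_k(L_{t-1})$ for all $t\le T$. Hence
$$H_{t-1}^{-1}\preceq\sum_k(s_k-s_{k+1})K_k(L_{t-1}).$$

We apply the log-determinant argument of [25] to each leading block $B_t=U_k^\top L_tU_k$. The matrix $B_{t-1}^{-1/2}(B_t-B_{t-1})B_{t-1}^{-1/2}$ has eigenvalues in $[0,1]$, and its trace is $\|G_t\|^2_{K_k(L_{t-1})}$. Since $x\le\log_2(1+x)$ on $[0,1]$,
$$\sum_t\|G_t\|^2_{K_k(L_{t-1})}\le\log_2\frac{\det B_T}{\det B_0}\le k\ell.$$
By (11), it follows that
$$\sum_t\|G_t\|^2_{H_{t-1}^{-1}}\le\ell\sum_kk(s_k-s_{k+1})=\ell\sum_ks_k\le\ell\,\Psi(L_T).$$
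Substituting this and $\eta=D/\sqrt\ell$ into (14) proves the first claim.

For a fixed frame, $\Psi$ is concave and monotone, because each $\tau_k$ is. So $\mathbb E[\Psi(L_T)\mid U]\le\Psi(M)$. Theorem 5.2 gives $\mathbb E\Psi(M)\le8.1\operatorname{tr}M^{1/2}$, and $8.1\,(1+1/\sqrt2)<14$. $\square$
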